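# What Intervention Leaves Open

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korb and Nyberg (2006) showed that giving each variable of a linear causal model its own independent intervention leaves exactly one plausible model. They excluded latent variables, and suggested that their ideas would extend to discrete networks. We ask which sets of rival structures can be left standing in a discrete system when latent variables are allowed, and we give a complete answer. For any nonempty list of dags, none containing another, there is a positive distribution over four-valued variables whose minimal explanations are exactly the listed dags. Moreover, no combination of perfect and imperfect interventions separates those explanations. We also determine which lists can survive imperfect interventions when the distribution is faithful or generic. The only further restriction is that every rival must retain the true ancestral relations.

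**Keywords:** Causal discovery, intervention, latent variables, underdetermination, faithfulness, inequality constraints.

## 1 Introduction

Experiments eliminate causal hypotheses. When they fail to eliminate all but one, we usually expect the remainder to have something in common. In the familiar theory of Markov equivalence the remaining models share their adjacencies and uncovered colliders, so a single partly directed graph describes them all. Much of causal discovery consists in computing such descriptions.

Korb and Nyberg (2006) studied an especially favorable experimental design, *full augmentation*. Every variable receives an intervention variable which is uncaused and acts directly on that variable alone. The interventions may be imperfect, leaving the other causes of their targets in operation. For linear path models, they proved that this design leaves one plausible model, whether or not the truth is faithful. In their footnote 12 they attribute this success partly to the power of experiments and partly to their exclusion of latent variables. They also anticipate a generalization to discrete networks.

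How much, then, depends on excluding latent variables? For the arcs between measured variables of a linear model, nothing does. For discrete systems it is no surprise that uniqueness can fail, and the question of interest is what takes its place. We classify all the possible outcomes, with and without faithfulness.

## 2 Latent Variables and Underdetermination

By a *structure* we mean a directed acyclic graph (dag) of direct causal relations among the measured variables. It is *admissible* if it can reproduce the fully augmented distribution, with whatever help it needs from latent variables. It is a *survivor* if, in addition, none of its arcs can be spared. The counterpart of Korb and Nyberg's conclusion is:

**Principle 1 (Uniqueness)** *Full augmentation leaves exactly one survivor.*

A variant of the box of Popescu and Rohrlich (1994) refutes this. Let the interventions be pairs of bits, $I_1=(s_2,z_1)$ and $I_2=(s_1,z_2)$. Let $R$ be a hidden fair coin and, with arithmetic modulo 2, put

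$$X_1=(s_2,\;R+z_1),\qquad X_2=(s_1,\;R+z_2+s_1s_2).$$

This model has an arc $X_1\to X_2$, along which $X_2$ learns $s_2$. Moving the term $s_1s_2$ into $X_1$ gives the same distribution with the arc reversed. Perfect interventions do not help, since fixing either variable leaves the distribution of the other unchanged. Yet a common cause alone cannot explain the data, because $s_1s_2$ is not the sum of a function of $s_1$ and a function of $s_2$. We learn that one variable causes the other, and cannot learn which.

One might hope that the trouble is confined to the direction of arcs:

**Principle 2 (Common Core)** *If two admissible structures fit the same causal order, the arcs they share form an admissible structure.*

Without latent variables this is true for positive distributions, since each variable has a unique minimal set of predecessors screening it off from its other predecessors (Pearl, 1988). Should it fail too, one might at least expect some law of the same form:

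**Principle 3 (Constraint)** *There are nonempty sets of structures $\mathcal A$ and $\mathcal B$, with no member of $\mathcal B$ containing a member of $\mathcal A$, such that whenever all of $\mathcal A$ are admissible, some member of $\mathcal B$ is admissible.*

Earlier work approaches these principles from three directions. The first seeks conditions for identification. Nyberg and Korb (2006) extend the linear results to discrete networks, and Mazaheri et al. (2026) identify structures without latent variables from perfect interventions and a weakened faithfulness assumption. Kocaoglu et al. (2019) allow latent variables and characterize equivalence under imperfect interventions, as judged by invariances and conditional independencies.

The second compares latent structures two at a time. Eberhardt (2013, 2014) gives pairs which large classes of experiments cannot distinguish. Pearl (1995) and Evans (2016) show that missing arcs impose inequalities even where they impose no independencies. Ansanelli et al. (2024) determine when one structure can reproduce all the observational and interventional behavior of another.

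The third comes from the study of Bell's theorem. For two variables, our models are the *outcome communication* models studied by Chaves et al. (2015) and Vieira et al. (2025). For more variables, Gogioso and Pinzani (2022) observe that meeting the no-signalling constraints of two partial orders need not mean meeting those of their intersection.

To our knowledge, the possible sets of survivors have not been determined. Theorem 1 below shows that every conceivable set occurs, so that even Principle 3 is false. Theorem 2 shows exactly how much of this remains when unfaithful distributions are set aside.

## 3 Definitions

Fix $V=\{1,\dots,n\}$ with $n\ge2$. Each $v\in V$ has a measured variable $X_v$ and an intervention variable $I_v$. Each takes finitely many values, and at least two. We call the values of $X_v$ its *states* and those of $I_v$ its *levels*. The interventions are independent, and every level has positive probability.

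We identify a dag on $V$ with its set of arcs. We write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{An}_G(T)$ for the set $T$ together with its ancestors in $G$.

**Definition 1** *A* **model** *with structure $G$ consists of a latent variable $\Lambda$, independent of the interventions, and equations*

$$X_v=g_v(X_{\mathrm{pa}(v)},I_v,\Lambda),\qquad v\in V.$$

*Its* **augmented distribution** *is the table $P(x\mid i)$. For given states and levels, $\mathcal P(G)$ is the set of all such tables.*

This covers every acyclic model with latent variables in which each $I_v$ is a root whose only child is $X_v$. Collect all the noise terms into $\Lambda$, and draw $u\to v$ when some directed path from $X_u$ to $X_v$ has only latent variables in its interior. Thus we retain Korb and Nyberg's two plausibility requirements on interventions.

**Definition 2** *$G$ is* **admissible** *for $P$ iff $P\in\mathcal P(G)$. It is a* **survivor** *iff it is admissible and no proper subgraph is.*

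**Definition 3** *A* **list** *is a nonempty set of dags on $V$, none containing another.*

**Definition 4** *For a model and a set $W\subseteq V$, let*

$$q_W(x\mid i)=\Pr\big[g_v(x_{\mathrm{pa}(v)},i_v,\Lambda)=x_v\text{ for all }v\in W\big].$$

*Two models are* **experimentally indistinguishable** *iff they have the same $q_W$ for every $W$.*

By acyclicity, $q_W(x\mid i)$ is the probability that $X_W=x_W$ when $I=i$ and perfect interventions hold all other variables at $x_{V\setminus W}$. In particular $q_V=P$. So Definition 4 covers every combination of perfect interventions with the given imperfect ones.

**Definition 5** *$H\preceq G$ iff $\mathrm{An}_H(\{v\})\subseteq\mathrm{An}_G(\{v\})$ for every $v$.*

**Definition 6** *$H^*$ is obtained from $H$ by adding the arcs $I_v\to X_v$ and $\Lambda\to X_v$ for all $v$. A distribution of $(I,X)$ is* **faithful** *to $H^*$ iff each of its conditional independencies is entailed by d-separation in $H^*$.*

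## 4 Results

Two standard observations set the stage. The first is the usual instrumental variable argument, and is our only statement about continuous variables.

**Proposition 1** *In a fully augmented linear path model, the coefficients between measured variables are identified even if latent variables correlate the errors.*

*Proof.* Write $X=BX+\Gamma I+e$, where $\Gamma$ is diagonal and invertible and $e$ is independent of $I$. The matrix of regression coefficients of $X$ on $I$ has inverse $\Gamma^{-1}(\mathrm{Id}-B)$. Since $B$ has zero diagonal, this determines $\Gamma$ and then $B$. □

The second uses the response functions of Balke and Pearl (1997).

**Proposition 2** *$\mathcal P(G)$ is a polytope whose vertices are tables of zeros and ones. If any structure is admissible for $P$, the survivors form a list, and the admissible structures are exactly the dags containing a survivor.*

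*Proof.* Fixing $\Lambda$ gives one of finitely many deterministic models, and $\Lambda$ can mix these in any proportions. The rest follows because an equation may ignore a parent. □

The list of survivors therefore records everything that the augmented distribution says about structure.

**Theorem 1 (Every List Occurs)**
*For every list $\mathcal A$ there is a strictly positive augmented distribution $P$, with four states per variable and at most $2^{n^2}$ levels per intervention, such that:*

1. *the survivors for $P$ are exactly the members of $\mathcal A$;*
2. *there are models $M_H$, one with each structure $H\in\mathcal A$, which all generate $P$ and are experimentally indistinguishable.*

If $\mathcal A$ consists of the empty graph, independent variables with positive distributions will do. Assume from now on that it does not, so that every member has an arc.

Call a set $N$ of ordered pairs of distinct variables a *clause* if it meets every member of $\mathcal A$. Then

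$$G\text{ contains a member of }\mathcal A\iff G\text{ meets every clause.}\tag{1}$$

The forward implication is immediate. Conversely, if $G$ contains no member, the ordered pairs outside $G$ form a clause. Our task is thus to build a system which proves, for each clause, that one of its arcs is present, and proves nothing more.

The construction combines several known devices. Each variable is denied one bit that all the others know, as in the communication games of Chandra et al. (1983). A single announced sum can supply different missing bits to different listeners (Birk and Kol, 1998). Coins shared in pairs conceal who has contributed to a parity (Chaum, 1988). Finally, letting an intervention flip a bit makes that bit useless for communication, an effect discussed for two parties by Vieira et al. (2025).

**The system.** All arithmetic on bits is modulo 2. A state of $X_v$ is a pair of bits $(Y_v,A_v)$. A level of $I_v$ is a triple

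$$i_v=(N^v,s^v,z_v),$$

where $N^v$ is a clause, $s^v=(s^v_w)_{w\ne v}$ is a vector of $n-1$ bits, and $z_v$ is a bit. There are at most $2^{n(n-1)}2^n=2^{n^2}$ levels. Define the *announcement* of $v$ by

$$m_v=\sum_{w:\,(v,w)\in N^v}s^v_w.$$

For $u\ne v$, put $\kappa^v_u=\big(N^v,(s^v_w)_{w\ne u,v}\big)$. A joint setting $i$ is *concordant* if $\kappa^v_u=\kappa^u_v$ for all $u\neq v$. Equivalently, all the $N^v$ equal one clause $N$, and there is a single $s\in\{0,1\}^n$ such that each $s^v$ is $s$ with coordinate $v$ omitted. We denote such a setting by $i(N,s,z)$.

Define $P_0(\cdot\mid i)$ as follows. Always $Y_v=m_v$ for every $v$. If $i$ is not concordant, $(A_1,\dots,A_n)$ is uniform. If $i=i(N,s,z)$, it is uniform subject to

$$\sum_v A_v=\sum_v z_v+\prod_v s_v.\tag{2}$$

**Lemma 1** *For each $H\in\mathcal A$ there is a model with structure $H$ such that $q_V=P_0$ and, for every proper subset $W$ of $V$,*

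$$q_W(x\mid i)=2^{-|W|}\prod_{v\in W}\mathbf 1[y_v=m_v],\tag{3}$$

*where $x_v=(y_v,a_v)$.*

*Proof.* For each clause $N$, choose an arc $(u_N,v_N)\in H\cap N$. For each unordered pair $\{u,v\}$, let $R_{uv}=R_{vu}$ be a uniformly random function from the possible values of $\kappa^v_u$ to bits. These functions are independent, and together they constitute $\Lambda$. The equations are

$$Y_v=m_v,\qquad A_v=z_v+b_v+\rho_v,\qquad\text{where }\rho_v=\sum_{u\ne v}R_{uv}(\kappa^v_u).$$

To define $b_v$, let $N=N^v$. If $v\ne v_N$, put $b_v=0$. If $v=v_N$, write $u=u_N$ and put

$$b_v=\Big(Y_u+\sum_{w\ne v:\,(u,w)\in N}s^v_w\Big)\prod_{w\ne v}s^v_w.\tag{4}$$

Only arcs of $H$ are used. To compute $q_W$, fix $x$ and $i$. The $b_v$ are then constants, so we need only the distribution of $\rho$.

Suppose $W\ne V$, and choose $u\notin W$. The bits $R_{uv}(\kappa^v_u)$, $v\in W$, are independent and uniform. They are also independent of all the other terms in the $\rho_v$, $v\in W$. Hence $\rho_W$ is uniform, which gives (3).

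Suppose $W=V$ and $i$ is not concordant, say $\kappa^v_u\ne\kappa^u_v$. The uniform bit $R_{uv}(\kappa^v_u)$ then occurs only in $\rho_v$, and is independent of every other term in $\rho$. Since $\rho_{V\setminus\{v\}}$ is uniform, so is $\rho$.

Finally, suppose $W=V$ and $i=i(N,s,z)$. Every term occurs twice in $\sum_v\rho_v$, so this sum is zero. Any $n-1$ coordinates of $\rho$ are uniform, so $\rho$ is uniform subject to having sum zero. We may assume $y_v=m_v$ for all $v$, since otherwise $q_V$ and $P_0$ both vanish. The bracket in (4) then equals $s_v$. Hence $\sum_vb_v=\prod_vs_v$, and $A$ is uniform subject to (2). □

Call an outcome *correct* for $i(N,s,z)$ if it satisfies (2) and has $Y_v=m_v$ for all $v$. The next lemma is an inequality of Bell's type. It holds however many arcs outside $N$ a rival may have.

**Lemma 2** *If $N$ is a clause and $G\cap N=\emptyset$, then every $Q\in\mathcal P(G)$ satisfies*

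$$\sum_{s,z\in\{0,1\}^n}Q\big(\text{the outcome is incorrect}\mid i(N,s,z)\big)\ge1.\tag{5}$$

*Proof.* By Proposition 2, it suffices to show that no deterministic model with structure $G$ is correct at all these settings. Suppose one is.

First, flipping $z_v$ alone must flip $A_v$. By (2), some variable must change. Since $I_v$ enters only the equation for $X_v$, nothing changes unless $X_v$ does. But $Y_v=m_v$ does not depend on $z_v$.

Now fix $s$. The bit $A_v$ is unaffected by $z_w$ when $w$ comes after $v$ in a topological order of $G$. Choosing the bits $z_v$ in that order, we obtain a vector $z(s)$ for which every $A_v$ is zero. By (2),

$$\sum_vz_v(s)=\prod_vs_v.\tag{6}$$

At this setting each parent $u$ of $v$ has state $(m_u,0)$. Flipping $z_v$ leaves these states unchanged and flips $A_v$. Therefore $z_v(s)$ is the unique bit $t$ for which the second coordinate of

$$g_v\Big((m_u,0)_{u\in\mathrm{pa}(v)},\ \big(N,(s_w)_{w\ne v},t\big)\Big)$$

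is zero. For a parent $u$ we have $(u,v)\notin N$, so $m_u$ does not involve $s_v$. Thus $s_v$ occurs nowhere in this expression, and $z_v(s)$ does not depend on $s_v$.

Sum (6) modulo 2 over all $s$. For each $v$, the terms $z_v(s)$ cancel in pairs, so the left side gives 0. The right side gives 1, a contradiction. □

*Proof of Theorem 1.* Let $U(x\mid i)=4^{-n}$ be the uniform table, and set

$$P=(1-\varepsilon)P_0+\varepsilon U,\qquad\varepsilon=4^{-n}.\tag{7}$$

This is strictly positive. For $H\in\mathcal A$, obtain $M_H$ from the model of Lemma 1 by adding a latent coin which, with probability $\varepsilon$, replaces all the equations by independent uniform draws. Each $q_W$ becomes $(1-\varepsilon)q_W+\varepsilon4^{-|W|}$, which does not depend on $H$. This proves part 2, and shows that every dag containing a member of $\mathcal A$ is admissible.

Any other dag $G$ misses some clause $N$, by (1). Under $P_0$ every outcome at a concordant setting is correct, and under $U$ a correct outcome has positive probability. So for $P$ the left side of (5) is less than $4^n\varepsilon=1$. By Lemma 2, $G$ is inadmissible. □

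The listed structures fit all the experiments, and the excluded ones already fail on the imperfect interventions. So the survivors are the same whether or not perfect interventions are counted among the data.

**Corollary 1** *Principle 3 is false for every $n\ge2$, and Principle 2 is false for every $n\ge3$. Moreover, every nonempty set of orderings of $V$ is, for some system, exactly the set of causal orders compatible with the experiments.*

*Proof.* Given $\mathcal A$ and $\mathcal B$ as in Principle 3, apply Theorem 1 to the minimal members of $\mathcal A$. For Principle 2, use the list consisting of $\{1\to2\}$ and $\{1\to3\}$. For the last claim, use the list of complete dags with the given orderings. □

Experiments might thus establish that the causal order is an even permutation of the variables, and leave every even permutation open. They might also leave just two survivors, one complete and the other consisting of a single arc pointing against it.

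The distribution (7) is unfaithful. Indeed, by (3), no perfect intervention changes the joint distribution of the variables it leaves alone. A natural objection is that such systems are exceptions of measure zero. To assess it we need one geometric fact, proved in the Appendix.

**Lemma 3** *Suppose every variable has four states. Then $U$ lies in the relative interior of every $\mathcal P(G)$. If $H\preceq G$, the affine hull of $\mathcal P(H)$ is contained in that of $\mathcal P(G)$.*

In the following theorem $H$ plays the role of the true structure.

**Theorem 2 (Generic and Faithful Lists)**
*Let $\mathcal A$ be a list, and let $H$ be a dag containing a member of $\mathcal A$. The following are equivalent.*

*(a) $H\preceq G$ for every $G\in\mathcal A$.*

*(b) For some choice of states and levels, $\mathcal A$ is the list of survivors throughout a nonempty relatively open subset of $\mathcal P(H)$.*

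*(c) $\mathcal A$ is the list of survivors for some model with structure $H$ whose distribution is faithful to $H^*$.*

*When these hold, four states per variable suffice. If all members of $\mathcal A$ have the same ancestral relations, the distribution in (c) can be chosen faithful to $G^*$ for every $G\in\mathcal A$ at once.*

*Proof.* (a) ⇒ (b). If $\mathcal A$ consists of the empty graph, then $H$ is empty and all of $\mathcal P(H)$ will do. Otherwise take $P$ from (7). For each admissible $G$, the polytope $\mathcal P(G)$ contains $P_0$ and has $U$ in its relative interior. So $P$ is in its relative interior too. By (a), $H\preceq G$. Lemma 3 now shows that $\mathcal P(G)$ contains a neighborhood of $P$ in the affine hull of $\mathcal P(H)$. For each inadmissible $G$, some neighborhood of $P$ misses the closed set $\mathcal P(G)$. Intersect these finitely many neighborhoods, noting that $H$ is itself admissible.

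(b) ⇒ (c). We use the theorem of Meek (1995) that, for a dag whose variables each have finitely many values and at least two, almost every choice of conditional probability tables is faithful. A conditional independence among the $I_v$ and $X_v$ is a system of polynomial equations in $P$ and the marginal distributions of the interventions. If $H^*$ does not entail it, Meek's theorem supplies a member of $\mathcal P(H)$, and marginals, for which it fails. It therefore holds only on a null subset of the product of $\mathcal P(H)$ with the space of marginals. There are finitely many such statements, so almost every point of the set in (b), with almost any marginals, is faithful.

(c) ⇒ (a). If $u$ is an ancestor of $v$ in $H$, faithfulness makes $I_u$ and $X_v$ dependent. They are independent in every model in which $u$ is not an ancestor of $v$.

For the final claim, $H$ and all members of $\mathcal A$ then have the same ancestral relations. By Lemma 3 their polytopes have the same affine hull, so we can discard the exceptional null sets for all of them together. □

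Faithfulness thus secures the ancestral relations, and places no further limit on the possible lists.

**Corollary 2** *Take any nonempty family of sets of arcs $u\to v$ with $v\ge u+2$, none containing another, and add the chain $1\to2\to\dots\to n$ to each set. The resulting dags are exactly the survivors for some distribution faithful to all of them. They are also exactly the survivors on a set of positive relative volume in each of their polytopes.*

*Proof.* These dags all have the same ancestral relations. □

The number of these lists is doubly exponential in $n$. Hence, even under faithfulness, no graph on $V$ with a fixed vocabulary of edge marks can always describe the survivors. Unlike Theorem 1, these statements concern the augmented distribution alone, and further perfect interventions may separate the survivors.

It remains to ask whether Theorem 1 could be had with smaller variables. The following adapts the argument of Vieira et al. (2025, Theorem 1).

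**Proposition 3** *Theorem 1 fails for binary variables. If models on two survivors are experimentally indistinguishable, any binary variable which is childless in one is childless in the other.*

*Proof.* Let $M$ and $M'$ be the models, with the binary variable $X_u$ childless in $M'$. Form $M^0$ from $M$ by substituting 0 for $X_u$ in the equations of its children. Write $x^0$ and $x^1$ for $x$ with $x_u$ set to 0 and 1. At $x^0$, all three models have the same $q_W$ for every $W$.

In any model where $X_u$ is childless, for $u\notin W$,

$$q_W(x^1\mid i)=q_W(x^0\mid i),\qquad q_{W\cup\{u\}}(x^1\mid i)=q_W(x^0\mid i)-q_{W\cup\{u\}}(x^0\mid i).$$

So $M^0$ and $M'$ also agree at $x^1$. The structure of $M$ therefore stays admissible when the arcs out of $u$ are deleted. Being a survivor, it has no such arcs. □

In particular, the list consisting of $\{1\to2\}$ and $\{2\to1\}$ cannot be realized as in Theorem 1 with binary variables. Exponentially many levels are also unavoidable, as the Appendix shows:

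**Proposition 4** *If every list on $n$ variables occurs with at most $k$ states per variable and $\ell$ levels per intervention, then $\log_2(k\ell)\ge n/6-O(1)$.*

We have not settled whether three states suffice, nor where between order $n$ and $n^2$ the necessary number of bits per intervention lies. Neither question affects the classification, which replaces our three principles with a fourth:

**Principle 4 (Augmented Underdetermination)** *With discrete variables and latent causes, full augmentation can leave any list of structures standing. If the distribution is faithful to the true structure, it can leave any list which admits that structure and whose members all retain its ancestral relations.*

## Appendix

*Proof of Lemma 3.* Choosing every entry of every equation independently and uniformly produces $U$. Thus $U$ is a mixture giving positive weight to every deterministic model, and so lies in the relative interior of $\mathcal P(G)$.

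For the second claim we compute the linear span of $\mathcal P(G)$. The calculation is in the spirit of Evans (2018), who determines the dimensions of general discrete latent variable models. Identify the states with $\mathbb F_2^2$. For $\xi=(\xi_v)_{v\in V}$ with $\xi_v\in\mathbb F_2^2$, let

$$\chi_\xi(x)=(-1)^{\sum_v\xi_v\cdot x_v},\qquad T_\xi=\{v:\xi_v\ne0\}.$$

Let $L(G)$ be the span of the functions $\chi_\xi(x)\phi(i)$, where $\phi$ depends only on the interventions on $\mathrm{An}_G(T_\xi)$. We claim that $\mathcal P(G)$ spans $L(G)$.

For $Q\in\mathcal P(G)$, the Fourier coefficient $\sum_xQ(x\mid i)\chi_\xi(x)$ is the expectation of a function of $X_{T_\xi}$. It depends only on the interventions on $\mathrm{An}_G(T_\xi)$. Hence $Q\in L(G)$.

Conversely, $\mathcal P(G)$ contains every product of conditional probability tables $\prod_vp_v(x_v\mid x_{\mathrm{pa}(v)},i_v)$. The span of the tables for $v$ contains the constants. It also contains every function of $(x_v,x_{\mathrm{pa}(v)},i_v)$ which sums to zero over $x_v$, since a small multiple of such a function can be added to the uniform table. By multilinearity, the span of $\mathcal P(G)$ contains every product $\prod_vh_v$ with factors of these two kinds.

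Fix $\xi$, write $T=T_\xi$ and $S=\mathrm{An}_G(T)$, and fix levels $j_v$ for $v\in S$. For $v\in T$, let $\psi_v(x_v)=(-1)^{\xi_v\cdot x_v}$. For $v\in S\setminus T$, let $\psi_v$ be any nonconstant character, and choose a child $c(v)\in S$. Put $h_v=1$ for $v\notin S$, and for $v\in S$ put

$$h_v=\mathbf 1[i_v=j_v]\;\psi_v(x_v)\prod_{u\in S\setminus T:\ c(u)=v}\psi_u(x_u).$$

For $v\in S$ this sums to zero over $x_v$. In the product, each $\psi_u$ with $u\in S\setminus T$ occurs twice and cancels, so

$$\prod_vh_v=\mathbf 1[i_S=j_S]\,\chi_\xi(x).$$

These functions span $L(G)$, proving the claim.

If $H\preceq G$, then $L(H)\subseteq L(G)$. Every member of $\mathcal P(H)$ is therefore a linear combination of members of $\mathcal P(G)$. Summing over $x$ shows that the coefficients add to 1, so the combination is affine. □

*Proof of Proposition 4.* Put $D=(k\ell)^n$. There are at most $D$ choices for the numbers of states and levels. For each choice the tables lie in some $\mathbb R^d$ with $d\le D$.

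A polytope with 0–1 vertices is a face of a full-dimensional polytope with 0–1 vertices, as one sees by adjoining affinely independent vertices one at a time. Membership in every $\mathcal P(G)$ is therefore determined by a table's pattern of signs relative to the hyperplanes spanned by 0–1 points. There are $h\le2^{D^2}$ such hyperplanes, and they determine at most

$$\sum_{j\le D}2^j\binom hj\le(2h+1)^D$$

sign patterns. So at most $D(2^{D^2+1}+1)^D\le2^{3D^3}$ lists occur.

Now let $r=\binom n2$. A fixed complete dag has at least $2^r/(r+1)$ subgraphs with $\lfloor r/2\rfloor$ arcs, and every nonempty set of these is a list. Hence $3D^3\ge2^r/(r+1)-1$. Taking logarithms gives the result. □
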